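# Sparse Recovery Without Derivative Decay: Sharp Separation for Separable Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a separable nonlinear inverse problem, the data are a superposition of a few features that depend nonlinearly on unknown parameters. Bernstein, Liu, Papadaniil and Fernandez-Granda proved that total-variation minimization recovers well-separated one-dimensional parameters if the correlation between features and five of its derivatives decay exponentially. They asked how far the conditions on the derivatives are necessary. We answer this question by determining the worst-case separation, up to constant factors, in every dimension, for every decay profile and for every number of sources. Suppose that the parameters lie in $\mathbb R^p$, the features have Hölder smoothness $s>2$, and the correlation and its first $m\in\{0,1,2\}$ derivatives decay at rate $r^{-\beta}$. Then a separation independent of the number of sources guarantees recovery if and only if
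$$\beta>p\Big(1+\frac{2-m}{2(s-2)}\Big).$$
The required separation grows polylogarithmically at this threshold and polynomially below it. The guarantee extends to nonuniform decay and to noisy data. The matching counterexamples defeat the convex program itself, even under a nonnegativity constraint.

## 1 Introduction

### 1.1 Separable Nonlinear Inverse Problems

Many instruments record a superposition of a few elementary responses, each determined by an unknown parameter such as the position of a source. Deconvolution, heat-source localization and electroencephalography are examples [4]. In such a *separable nonlinear* (SNL) problem, the data are
$$y=\sum_{i=1}^k c_i\varphi(\theta_i).$$
The coefficients $c_i\in\mathbb R\setminus\{0\}$ and the support $\Theta=\{\theta_1,\dots,\theta_k\}$ are unknown. The support lies in an open set $X\subset\mathbb R^p$. The known feature map $\varphi$ takes values in a real Hilbert space $\mathcal H$, for instance $\mathbb R^n$. We assume that it is twice continuously differentiable and that $\|\varphi(\theta)\|=1$ for all $\theta$.

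### 1.2 Recovery via Convex Programming

Let $\mu=\sum_i c_i\delta_{\theta_i}$ and $\Phi\mu=\int\varphi\,d\mu$, so that $y=\Phi\mu$. A standard estimator minimizes the total-variation (TV) norm over finite signed Borel measures on $X$:
$$\operatorname*{minimize}_{\tilde\mu}\ \|\tilde\mu\|_{\rm TV}\quad\text{subject to}\quad\Phi\tilde\mu=y.\tag{1.1}$$
We say that $\mu$ is *recovered* if it is the unique solution. Whether this happens is determined by the correlation functions
$$\rho_\theta(\eta):=\langle\varphi(\theta),\varphi(\eta)\rangle .$$

### 1.3 Beyond Derivative Bounds: Smoothness and Correlation Decay

The main theorem of [4] concerns $p=1$. Besides local conditions, it assumes exponential decay of the six functions
$$\rho^{(q,r)}_{\theta_i}(\eta):=\langle\varphi^{(q)}(\theta_i),\varphi^{(r)}(\eta)\rangle,\qquad q=0,1,\quad r=0,1,2.$$
It concludes that a separation independent of $k$ ensures recovery. Decay of the correlation expresses that distant sources produce different data. Decay of its derivatives is harder to interpret and to verify, and [4, Section 2.2] leaves its necessity open.

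We show that smoothness of the features can replace decay of the derivatives, and we compute the exact price. For example, suppose that the features have three bounded derivatives and that the only decay assumption is $|\rho_\theta(\eta)|\lesssim|\theta-\eta|^{-\beta}$. A constant separation then suffices exactly when $\beta>2p$. Summability of the correlation, which means $\beta>p$, is not enough.

### 1.4 Organization

Section 2 states the results and compares them with earlier work. The central ones are Theorems 2.4 and 2.5, which give matching conditions for success and failure, and Theorem 2.11, which allows nonuniform decay. Section 3 proves the guarantees, and Section 4 constructs the counterexamples.

## 2 Main Results

### 2.1 Correlation Decay and Smoothness

We write $|x|$ for the $\ell_\infty$ norm on $\mathbb R^p$, $e_1,\dots,e_p$ for the standard basis, and $|a|_1$ for the order of a multi-index $a$. For an integer $r\le 2$, the norm $\|f\|_{C^r(B)}$ is the largest supremum on $B$ of a partial derivative of order at most $r$. For $s>2$, put $r=\lceil s\rceil-1$. Then $\|f\|_{C^s(B)}$ is the maximum of the suprema of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$.

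Fix $s>2$, $m\in\{0,1,2\}$, $\gamma\in(0,1]$, $L\ge1$, and a nonincreasing *decay profile* $w:[0,\infty)\to[0,1]$. The following conditions refer to a center $\theta\in X$.

**Condition 2.1 (Near Condition).** For all $\eta\in X$,
$$-1+\gamma\le\rho_\theta(\eta)\le1-\gamma\min(|\eta-\theta|^2,1).$$

**Condition 2.2 (Smoothness Condition).** The cube $B=\theta+[-1,1]^p$ lies in $X$, and $\|\varphi\|_{C^s(B)}\le L$.

**Condition 2.3 (Decay Condition).** For all $\eta\in X$ with $|\eta-\theta|\ge1$ and all $|a|_1\le m$,
$$|\partial^a\rho_\theta(\eta)|\le L\,w(|\eta-\theta|).$$

When $m=0$, no derivative is assumed to decay. Recovery turns out to be governed by the quantity
$$S(k,\Delta):=\sum_{n=1}^k n^{-\kappa/2}\,w(\Delta n^{1/p})^{1-\kappa},\qquad\kappa:=\frac{2-m}{s-m}\in[0,1).\tag{2.1}$$

### 2.2 Exact Recovery with Uniform Correlation Decay

We call $\Theta$ *$\Delta$-separated* if $|\theta_i-\theta_j|\ge\Delta$ for $i\ne j$.

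**Theorem 2.4.** *There is $\varepsilon_0>0$, depending only on $p,s,\gamma,L$, with the following property. Suppose that Conditions 2.1 and 2.2 hold at every point of $\Theta$, and that Condition 2.3 holds at every point within distance one of $\Theta$. If $\Theta$ is $\Delta$-separated, $\Delta\ge8$ and*
$$S(k,\Delta/16)\le\varepsilon_0,$$
*then $\mu$ is recovered.*

Apart from its constants, this criterion cannot be weakened for any profile.

**Theorem 2.5.** *There are $\gamma_*,L_*,C_*>0$, depending only on $p$ and $s$, with the following property. Suppose that $\Delta\ge8$ and*
$$S(k,2\Delta)\ge C_*.$$
*Then there are a feature map $\varphi:\mathbb R^p\to\ell_2$ and a $\Delta$-separated set $\Theta$ of $k$ points such that:*

1. *Conditions 2.1–2.3 hold at every point of $\mathbb R^p$, with $\gamma=\gamma_*$ and $L=L_*$.*
2. *For every positive measure $\mu$ with support $\Theta$, some nonnegative measure has the same data and strictly smaller TV norm.*

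The restriction of this feature map to any bounded set takes values in a finite-dimensional space. The counterexample therefore also applies to bounded domains with finitely many measurements.

Let $\Delta^*(k)$ be the infimum of all $\Delta\ge8$ such that every $\Delta$-separated measure with at most $k$ atoms is recovered, for every feature map on $\mathbb R^p$ satisfying Conditions 2.1–2.3 everywhere.

**Corollary 2.6.** *Let $\gamma\le\gamma_*$ and $L\ge L_*$. Then $\sup_k\Delta^*(k)<\infty$ if and only if*
$$\int_1^\infty r^{p(1-\kappa/2)-1}\,w(r)^{1-\kappa}\,dr<\infty.\tag{2.2}$$
*If $w(r)=\min(1,r^{-\beta})$ with $\beta>0$, then for $k\ge2$, up to factors independent of $k$,*
$$\Delta^*(k)\asymp\begin{cases}1,&\beta>\beta^*,\\[2pt] (\log k)^{2/(p(2-\kappa))},&\beta=\beta^*,\\[2pt] k^{(\beta^*-\beta)/(p\beta)},&\beta<\beta^*,\end{cases}\qquad \beta^*:=p\Big(1+\frac{2-m}{2(s-2)}\Big).$$

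*Proof.* Compare the monotone series (2.1) with an integral and substitute $r=\Delta n^{1/p}$. Writing $I(r)$ for the integrand in (2.2), we obtain
$$\int_\Delta^\infty I(r)\,dr\le\frac{\Delta^{p(1-\kappa/2)}}p\sup_kS(k,\Delta)\le\int_0^\infty I(r)\,dr.$$
So $\sup_kS(k,\Delta)$ tends to zero as $\Delta\to\infty$ if (2.2) holds, and is infinite for every $\Delta$ otherwise. The first claim follows from the two theorems.

For the second claim, note that $\beta^*(1-\kappa)=p(1-\kappa/2)$. For $\Delta\ge1$ this gives
$$S(k,\Delta)=\Delta^{-\beta(1-\kappa)}H_k,\qquad H_k:=\sum_{n=1}^kn^{-1+(1-\kappa)(\beta^*-\beta)/p}\ge1.$$
The two theorems yield $\Delta^*(k)\asymp H_k^{1/(\beta(1-\kappa))}$, which has the stated order. ∎

### 2.3 Exact Recovery with Nonuniform Correlation Decay

Following [4], we now give each source its own decay length $\sigma_i>0$ and offset $D_i\ge0$, and set
$$d_i(\eta):=\frac{|\eta-\theta_i|-D_i}{\sigma_i},\qquad d(\theta_i,\theta_j):=\frac{|\theta_i-\theta_j|-D_i-D_j}{\max(\sigma_i,\sigma_j)}.$$

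**Definition 2.7 (Generalized Separation).** The support has generalized separation $\Delta$ if, for every $n\ge1$, any $n+1$ of its points include a pair with $d(\theta_i,\theta_j)\ge\Delta\lfloor n^{1/p}\rfloor$.

For $p=1$ and an ordered support, this is implied by the requirement $d(\theta_i,\theta_j)>|i-j|\Delta$ of [4].

Each source also has a resolution $\tau_i>0$ such that $B_i:=\theta_i+\tau_i[-1,1]^p\subset X$. We use the local coordinate $x_i(\eta):=(\eta-\theta_i)/\tau_i$, with entries $x_{i,l}(\eta)$. We write $\|f\|_{t,i}$ for the $C^t$ norm of $f$ on $B_i$ in this coordinate.

The hypotheses concern vectors $v_{i,0}:=\varphi(\theta_i)$ and $v_{i,1},\dots,v_{i,p}\in\mathcal H$, which we call *probes*, and their correlations
$$\psi_{i,l}(\eta):=\langle v_{i,l},\varphi(\eta)\rangle .$$
In our applications, the probes with $l\ge1$ are normalized derivatives or finite differences of $\varphi$. Put $g_i:=1-\rho_{\theta_i}$.

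**Condition 2.8 (Nonuniform Near Condition).** For each $i$ we have $\gamma\min(|x_i|^2,1)\le g_i\le2-\gamma$ on $X$. For $1\le l\le p$ we have $\|v_{i,l}\|\le L$, and $|\psi_{i,l}-x_{i,l}|\le Lg_i$ on $B_i$.

**Condition 2.9 (Nonuniform Decay Condition).** Whenever $d_j(\eta)>0$ and $0\le l\le p$, we have $|\psi_{j,l}(\eta)|\le Lw(d_j(\eta))$. If in addition $\eta\in B_i$ with $i\ne j$, then
$$\tau_i^{|a|_1}|\partial^a\psi_{j,l}(\eta)|\le Lw(d_j(\eta))\qquad\text{for }|a|_1\le m.$$

**Condition 2.10 (Nonuniform Smoothness Condition).** For each $i$ we have $\tau_i\le\sigma_i$ and $\|\varphi\|_{s,i}\le L$. The probes are local, in the sense that
$$|\langle v_{i,l},z\rangle|\le L\,\|\langle z,\varphi(\cdot)\rangle\|_{1,i}\qquad\text{for all }z\in\mathcal H,\ 0\le l\le p.\tag{2.3}$$

**Theorem 2.11.** *Assume Conditions 2.8 and 2.9. If $m<2$, assume also Condition 2.10. There is $\varepsilon_0>0$, depending only on $p,s,\gamma,L$, such that $\mu$ is recovered whenever $\Theta$ has generalized separation $\Delta\ge4$ and $S(k,\Delta/8)\le\varepsilon_0$.*

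In the setting of [4], this gives the following statement.

**Corollary 2.12.** *Let $X=\mathbb R$. Suppose that there are positive constants $\gamma_0,\dots,\gamma_3$, with $\gamma_2<1$, and radii $N_i>0$ such that for every $i$:*

- *$\rho_{\theta_i}^{(0,2)}(\eta)\le-\gamma_0$ and $|\rho_{\theta_i}^{(1,2)}(\eta)|\le\gamma_1\|\varphi'(\theta_i)\|^2$ when $|\eta-\theta_i|\le N_i$;*
- *$|\rho_{\theta_i}(\eta)|\le\gamma_2$ and $|\rho_{\theta_i}^{(1,0)}(\eta)|\le\gamma_3\|\varphi'(\theta_i)\|^2$ when $|\eta-\theta_i|>N_i$;*
- *$|\rho_{\theta_i}^{(q,r)}(\eta)|\le Lw(d_i(\eta))\|\varphi^{(q)}(\theta_i)\|^2$ when $d_i(\eta)>0$, for $q=0,1$ and $r\le m$.*

*If $m<2$, suppose also that $\sigma_i\ge1$ and that Condition 2.2 holds at each $\theta_i$. Then the conclusion of Theorem 2.11 holds, with $\varepsilon_0$ depending only on $s,L,\gamma_0,\dots,\gamma_3$.*

The case $m=2$, $w(r)=e^{-r}$ gives the main theorem of [4], up to the numerical value of its separation constant, which we do not optimize. The case $m=0$ shows that four of its six decay bounds can be deleted when the features are $C^s$ for some $s>2$. In the other two bounds, the exponential can be replaced by any profile satisfying (2.2).

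Some information about moving the center must remain. Corollary 2.12 obtains it from the bound with $q=1$, and Theorem 2.4 obtains it from centers near the support. The next result shows that one cannot dispense with both.

**Proposition 2.13.** *Let $p=1$ and $m=2$, and let $w$ be positive everywhere. For every $\Delta$, there are a feature map on $\mathbb R$ and a $\Delta$-separated pair $\Theta$ with the following properties. Conditions 2.1–2.3 hold at both points of $\Theta$, with constants depending only on $s$, but no positive measure with support $\Theta$ solves (1.1).*

### 2.4 Robustness to Noise

Suppose that $\|y-\Phi\mu\|\le\delta$, and relax the constraint in (1.1) to $\|\Phi\tilde\mu-y\|\le\delta$. Any solution $\hat\mu$ satisfies the hypotheses of the next result.

**Corollary 2.14 (Proof in Appendix C).** *In the setting of Theorem 2.4, let $\|\hat\mu\|_{\rm TV}\le\|\mu\|_{\rm TV}$ and $\|\Phi\hat\mu-\Phi\mu\|\le2\delta$. Then, with $B_i=\theta_i+[-1,1]^p$,*
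$$\int\min(\operatorname{dist}(\eta,\Theta)^2,1)\,d|\hat\mu|(\eta)+\sum_{i=1}^k|\hat\mu(B_i)-c_i|\le C\sqrt k\,\delta,$$
*where $C$ depends only on $p,s,\gamma,L$.*

### 2.5 Related Work

#### 2.5.1 Guarantees for General Measurement Operators

The closest works are [4] and those of Poon, Keriven and Peyré [12, 13]. The latter treat general kernels in any dimension and measure separation in the Fisher metric. Their approach has been adapted to regression [5] and to Gaussian mixtures with unknown covariances [10]. All these results require derivatives of the kernel, including second derivatives, to be small at separated points. De Castro, Gribonval and Jouvin [8] allow such conditions to be checked on an auxiliary kernel whose reproducing-kernel space embeds in that of the model.

For $m=2$, our sufficient condition is a summability condition in the spirit of [4, 13]. The new contributions are the guarantees for $m<2$ and the converse for every $m$. The sharp guarantees do not follow by interpolating each correlation function and then invoking an earlier theorem. That approach bounds second derivatives by $w^{1-\kappa}$, so it needs $\beta>p(1+\frac{2-m}{s-2})$. The excess over $p$ is twice the true one.

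#### 2.5.2 Guarantees for Specific SNL Problems

Candès and Fernandez-Granda [7] built certificates for super-resolution by interpolating signs with vanishing derivatives. Convolution operators are treated in [2, 3, 15]. The certificate in [3] combines kernels centered at nearby samples, a device related to our finite differences. Our robustness argument follows [1, 6].

Converse results are known for particular operators, such as Fourier measurements [9]. For some other operators, positive measures are recovered with no separation at all [14]. Theorem 2.5 shows that positivity does not change the worst-case order of the separation over our class.

## 3 Proof of Exact-Recovery Results

Throughout this section, $C$ denotes constants that depend only on $p,s,\gamma,L$. In Sections 3.1–3.5 we work under the hypotheses of Theorem 2.11 and write
$$w_n:=w(\Delta n^{1/p}/8),\qquad S:=S(k,\Delta/8)\le\varepsilon_0\le1.$$

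### 3.1 Dual Certificates

We use the standard sufficient condition for recovery.

**Proposition 3.1 (Proof in Appendix A).** *Suppose that for every $\xi\in\{\pm1\}^k$ there is $q\in\mathcal H$ such that $Q=\langle q,\varphi(\cdot)\rangle$ satisfies $Q(\theta_i)=\xi_i$ for all $i$ and $|Q|<1$ on $X\setminus\Theta$. Then $\mu$ is recovered.*

### 3.2 Probe-Based Dual Certificates

Following the interpolation scheme of [4, 7], we set
$$q=\sum_{j=1}^k\sum_{l=0}^p\alpha_{j,l}v_{j,l},\qquad Q=\sum_{j=1}^k\sum_{l=0}^p\alpha_{j,l}\psi_{j,l},$$
and require
$$Q(\theta_i)=\xi_i,\qquad\tau_i\nabla Q(\theta_i)=0,\qquad i=1,\dots,k.\tag{3.1}$$
Let $U_i:=\{\eta\in X:d_i(\eta)<\Delta/2\}$. The main estimate controls two derivatives of the total contribution of the other sources near $\theta_i$.

**Lemma 3.2.** *Let $F=\sum_{j\ne i}\sum_{l=0}^pb_{j,l}\psi_{j,l}$, where $|b_{j,l}|\le1$. Then*
$$\tau_i^{|a|_1}|\partial^aF|\le CS\quad\text{on }B_i\cap U_i,\qquad|a|_1\le2.$$
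*If Condition 2.10 holds, then the Gram matrix of all the probes has operator norm at most $C$.*

**Lemma 3.3.** *If $\varepsilon_0$ is small enough, then (3.1) has a unique solution. It satisfies $\|\alpha\|_\infty\le2$, $|\alpha_{i,0}-\xi_i|\le CS$, and $|\alpha_{i,l}|\le CS$ for $l\ge1$.*

**Lemma 3.4.** *For this solution, $|Q-\xi_i\rho_{\theta_i}|\le CSg_i$ on $U_i$, and $|Q|\le CS$ outside $\bigcup_iU_i$.*

To deduce Theorem 2.11, choose $\varepsilon_0$ so that $CS\le\gamma/4$ in Lemma 3.4. Since $g_i\le2-\gamma$, we obtain
$$-1+\frac\gamma2\le\xi_iQ\le1-\frac34g_i\ \text{ on }U_i,\qquad|Q|\le\frac14\ \text{ outside }\bigcup_iU_i.\tag{3.2}$$
The function $g_i$ vanishes only at $\theta_i$, so Proposition 3.1 applies.

### 3.3 Proof of Lemma 3.2

We begin with a consequence of the separation.

**Lemma 3.5.** *The sets $U_i$ are disjoint. For $\eta\in U_i$, the $n$th smallest of the numbers $d_j(\eta)$, $j\ne i$, is at least $\Delta n^{1/p}/4$. For every $\eta\in X$,*
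$$\sum_{j:\,\eta\notin U_j}w(d_j(\eta))\le2S.\tag{3.3}$$

*Proof.* Let $R>0$. If $d_i(\eta)<R$ and $d_j(\eta)<R$, then
$$|\theta_i-\theta_j|-D_i-D_j\le\sigma_id_i(\eta)+\sigma_jd_j(\eta)<2R\max(\sigma_i,\sigma_j).$$
By Definition 2.7, at most $n$ indices therefore satisfy $d_j(\eta)<\Delta\lfloor n^{1/p}\rfloor/2$. The case $n=1$ gives disjointness. If $\eta\in U_i$, then $i$ is one of these indices for every $n$. Since $\lfloor n^{1/p}\rfloor\ge n^{1/p}/2$, the second claim follows.

For any $\eta$, the $(n+1)$th smallest $d_j(\eta)$ is at least $\Delta n^{1/p}/4$. The smallest appears in (3.3) only if it is at least $\Delta/2$. The sum is thus at most $2\sum_{n\le k}w_n$. The terms of $S$ are nonincreasing, so $n^{1-\kappa/2}w_n^{1-\kappa}\le S\le1$ for $n\le k$. Hence $w_n\le1/n$, and consequently $w_n\le n^{-\kappa/2}w_n^{1-\kappa}$. Summing proves (3.3). ∎

If $m=2$, the bound on $F$ follows at once from Condition 2.9 and (3.3). It remains to prove both claims of Lemma 3.2 under Condition 2.10. We use a classical inequality of Landau–Kolmogorov type; see [11, Appendix A].

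**Lemma 3.6 (Proof in Appendix B).** *For real functions on $[-1,1]^p$,*
$$\|f\|_{C^2}\le C\|f\|_{C^m}^{1-\kappa}\|f\|_{C^s}^\kappa.$$

We apply this inequality to dyadic groups of sources. The probes are nearly orthogonal, so a group of $K$ sources has $C^s$ norm of order $\sqrt K$, whereas the triangle inequality would give $K$. We establish this near-orthogonality in the same argument. Let $\Lambda\ge1$ be the operator norm of the Gram matrix of the probes. It is finite because there are finitely many of them.

**Ordering the sources.** Since $\tau_i\le\sigma_i$ and $\Delta\ge4$, we have $B_i\subset U_i$. For $j\ne i$,
$$\sigma_jd_j(\theta_i)=|\theta_i-\theta_j|-D_j\ge\Delta\sigma_i\ge2\tau_i,$$
so $d_j\ge d_j(\theta_i)/2$ on $B_i$. List the indices other than $i$ as $j_1,\dots,j_{k-1}$, in nondecreasing order of $d_j(\theta_i)$. Lemma 3.5 gives $d_{j_n}\ge\Delta n^{1/p}/8$ on $B_i$. By Condition 2.9,
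$$\|\psi_{j_n,l}\|_{m,i}\le Lw_n.$$

**Bounding each group.** For each integer $\nu\ge0$ with $2^\nu\le k-1$, define
$$z_\nu:=\sum_{2^\nu\le n<\min(2^{\nu+1},k)}\ \sum_{l=0}^pb_{j_n,l}v_{j_n,l},\qquad F_\nu:=\langle z_\nu,\varphi(\cdot)\rangle.$$
Then
$$\|F_\nu\|_{m,i}\le C2^\nu w_{2^\nu},\qquad\|F_\nu\|_{s,i}\le L\|z_\nu\|\le C(\Lambda2^\nu)^{1/2}.$$
Lemma 3.6 yields
$$\|F\|_{2,i}\le\sum_\nu\|F_\nu\|_{2,i}\le C\Lambda^{\kappa/2}\sum_\nu2^{\nu(1-\kappa/2)}w_{2^\nu}^{1-\kappa}\le C\Lambda^{\kappa/2}S.\tag{3.4}$$
The last step uses $\sum_{2^\nu\le k}2^\nu t_{2^\nu}\le2\sum_{n\le k}t_n$, which holds for every nonnegative nonincreasing sequence $(t_n)$.

**Bounding $\Lambda$.** Consider the row of the Gram matrix indexed by $(i,l)$. Its entries in the columns $(i,l')$ have absolute sum at most $(p+1)L^2$. For $j\ne i$, choose $b_{j,l'}=\operatorname{sign}\langle v_{i,l},v_{j,l'}\rangle$. By (2.3) and (3.4),
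$$\sum_{j\ne i}\sum_{l'}|\langle v_{i,l},v_{j,l'}\rangle|\le L\|F\|_{1,i}\le C\Lambda^{\kappa/2}S.$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. Thus $\Lambda\le C+C\Lambda^{1/2}$, which forces $\Lambda\le C$. Substituting this into (3.4) completes the proof. ∎

### 3.4 Proof of Lemma 3.3

The function $g_i$ is $C^2$ and attains its minimum, zero, at $\theta_i$. Hence $g_i=O(|x_i|^2)$ there. By Condition 2.8, the first-order Taylor polynomials of $\psi_{i,0},\psi_{i,1},\dots,\psi_{i,p}$ at $\theta_i$ are $1,x_{i,1},\dots,x_{i,p}$.

System (3.1) therefore reads $(I+P)\alpha=\bar\xi$, where $\bar\xi_{i,0}=\xi_i$ and $\bar\xi_{i,l}=0$ for $l\ge1$. The diagonal blocks of $P$ vanish. Its other entries are $\psi_{j,l'}(\theta_i)$ and $\tau_i\partial_l\psi_{j,l'}(\theta_i)$.

Applying Lemma 3.2 with the signs of each row gives $\|P\|_{\infty\to\infty}\le CS$, which is at most $1/2$ for small $\varepsilon_0$. The Neumann series gives a unique solution, with $\|\alpha\|_\infty\le2$ and $\|\alpha-\bar\xi\|_\infty=\|P\alpha\|_\infty\le CS$. ∎

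### 3.5 Proof of Lemma 3.4

Outside $\bigcup_iU_i$, the claim follows from Condition 2.9, (3.3) and $\|\alpha\|_\infty\le2$. Now fix $i$ and let $F=\sum_{j\ne i}\sum_l\alpha_{j,l}\psi_{j,l}$.

**Outside the near region.** On $U_i\setminus B_i$ we have $g_i\ge\gamma$ and $|\psi_{i,l}|\le L$. Also $|F|\le CS$ there, by (3.3). Lemma 3.3 gives $|Q-\xi_i\rho_{\theta_i}|\le CS\le CSg_i/\gamma$.

**In the near region.** The set $B_i\cap U_i$ is convex and contains $\theta_i$. By (3.1),
$$F(\theta_i)=\xi_i-\alpha_{i,0},\qquad\tau_i\partial_lF(\theta_i)=-\alpha_{i,l}.$$
On this set, Taylor's theorem and Lemma 3.2 give
$$F=\xi_i-\alpha_{i,0}-\sum_{l=1}^p\alpha_{i,l}x_{i,l}+R,\qquad|R|\le CS|x_i|^2.$$
Consequently,
$$Q-\xi_i\rho_{\theta_i}=(\xi_i-\alpha_{i,0})g_i+\sum_{l=1}^p\alpha_{i,l}(\psi_{i,l}-x_{i,l})+R.$$
Each term has absolute value at most $CSg_i$, by Lemma 3.3 and Condition 2.8. ∎

### 3.6 Proof of Theorem 2.4

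We apply Theorem 2.11 with $\tau_i=\sigma_i=1$, $D_i=2$, and a larger value of $L$.

**Separation.** Take $n+1$ points of $\Theta$ and let $N=\lfloor n^{1/p}\rfloor$. If their diameter were less than $\Delta N$, they would be covered by $N^p\le n$ half-open cubes of side $\Delta$. Two of them would share a cube, contradicting $\Delta$-separation. Hence some pair has $d(\theta_i,\theta_j)\ge\Delta N-4\ge\Delta N/2$. So $\Theta$ has generalized separation $\Delta/2\ge4$.

**Probes.** Fix $i$ and let $t=\gamma/(p^2L^2)\le1$. For $1\le l,l'\le p$, set
$$y_l:=\frac{\varphi(\theta_i+te_l)-\rho_{\theta_i}(\theta_i+te_l)\varphi(\theta_i)}t,$$
$$M_{ll'}:=\langle y_l,\partial_{l'}\varphi(\theta_i)\rangle,\qquad G_{ll'}:=\langle\partial_l\varphi(\theta_i),\partial_{l'}\varphi(\theta_i)\rangle.$$
Since $g_i(\eta)=\frac12\|\varphi(\eta)-\varphi(\theta_i)\|^2$, Condition 2.1 implies $G\succeq(2\gamma/p)I$. The normalization gives $\varphi\perp\partial_{l'}\varphi$, so Taylor's theorem yields $|M_{ll'}-G_{ll'}|\le tL^2/2$. Thus $\|M-G\|\le\gamma/(2p)$, and $M$ is invertible with $\|M^{-1}\|\le p/\gamma$. Define
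$$v_{i,l}:=\sum_{l'=1}^p(M^{-1})_{ll'}\,y_{l'}.$$

**Verification of the conditions.** Each probe is a combination of features centered at $p+1$ points of $B_i$, with coefficients bounded by $C$. This gives $\|v_{i,l}\|\le C$ and (2.3), so Condition 2.10 holds.

By construction, $\psi_{i,l}(\theta_i)=0$ and $\nabla\psi_{i,l}(\theta_i)=e_l$ for $l\ge1$. Hence $|\psi_{i,l}-x_{i,l}|\le C|x_i|^2\le Cg_i/\gamma$ on $B_i$, which gives Condition 2.8.

Finally, if $d_j(\eta)>0$, then every $\theta\in B_j$ satisfies $|\eta-\theta|\ge d_j(\eta)+1$. Condition 2.9 therefore follows from Condition 2.3. ∎

### 3.7 Proof of Corollary 2.12

Take $\tau_i=1$, $v_{i,1}=\varphi'(\theta_i)/\|\varphi'(\theta_i)\|^2$ and $\gamma=\min(\gamma_0/2,1-\gamma_2)$. We have
$$\|\varphi'(\theta_i)\|^2=-\rho^{(0,2)}_{\theta_i}(\theta_i)\ge\gamma_0.$$
Thus $\|v_{i,1}\|\le\gamma_0^{-1/2}$, and (2.3) holds with constant $\max(1,\gamma_0^{-1})$.

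For $|x_i|\le N_i$, Taylor's theorem gives $g_i\ge\gamma_0x_i^2/2$ and $|\psi_{i,1}-x_i|\le\gamma_1x_i^2/2\le(\gamma_1/\gamma_0)g_i$. For $|x_i|>N_i$ we have $g_i\ge1-\gamma_2$. If also $|x_i|\le1$, then
$$|\psi_{i,1}-x_i|\le\gamma_3+1\le\frac{\gamma_3+1}{1-\gamma_2}\,g_i.$$
The bound $\rho_{\theta_i}\ge-\gamma_2$ extends to $|x_i|\le N_i$ by continuity and concavity. This proves Condition 2.8, after enlarging $L$. Condition 2.9 and, when $m<2$, the rest of Condition 2.10 are among the hypotheses. ∎

## 4 Proof of Converse Results

Both counterexamples use the following observation. Suppose that nonnegative measures $\mu_+$ and $\mu_-$ satisfy
$$\Phi\mu_+=\Phi\mu_-,\qquad\operatorname{supp}\mu_-\subset\Theta,\qquad\|\mu_+\|_{\rm TV}<\|\mu_-\|_{\rm TV}.\tag{4.1}$$
If $\mu$ is positive with support $\Theta$, then $\mu+\epsilon(\mu_+-\mu_-)$ is nonnegative for small $\epsilon>0$. It has the same data as $\mu$ and smaller norm.

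In this section, $C$ denotes constants that depend only on $p$ and $s$.

### 4.1 A Reference Deconvolution Problem

Let $\zeta(t)=\exp(-1/(25/16-t^2))$ for $|t|<5/4$, and $\zeta(t)=0$ otherwise. Let $\varphi_*(t)\in\ell_2$ be the sequence $(\zeta(10t-n))_{n\in\mathbb Z+1/2}$ divided by its norm. For $\theta\in\mathbb R^p$, let $\varphi_0(\theta)$ be the tensor product of $\varphi_*$ evaluated at the $p$ coordinates of $\theta$. Put $\rho^0(\theta,\eta)=\langle\varphi_0(\theta),\varphi_0(\eta)\rangle$.

**Lemma 4.1.** *The map $\varphi_0$ is smooth, and each of its derivatives is bounded. Moreover:*

1. *$\varphi_0(\theta)$ and $\varphi_0(\eta)$ have disjoint supports if $|\theta-\eta|\ge1/4$.*
2. *$0\le\rho^0(\theta,\eta)\le1-\gamma'\min(|\theta-\eta|^2,1)$ for an absolute constant $\gamma'\in(0,1]$.*
3. *For small $|t|$ we have $\varphi_*(t)=\cos\omega(t)\,f+\sin\omega(t)\,f^\perp$. Here $f,f^\perp$ are orthonormal and supported on the coordinates $\pm1/2$, and $\omega$ is smooth and odd with $\omega'(0)>0$.*

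*Proof.* At least two consecutive coordinates of $\varphi_*(t)$ are positive. Translating $t$ by $1/10$ shifts the coordinates. These facts give smoothness and bounded derivatives. Claim 1 follows from the support of $\zeta$.

We have $(\log\zeta)''<0$ wherever $\zeta>0$. So the ratio of coordinate $n+1$ to coordinate $n$ has positive derivative on the interval where both are positive. It follows that $\varphi_*$ is injective and that $\varphi_*'$ never vanishes. The quotient $\|\varphi_*(t)-\varphi_*(t')\|/|t-t'|$ thus extends to a positive continuous function. By periodicity and compactness, it is bounded below on $|t-t'|\le1$. Together with claim 1, this proves claim 2 for $p=1$. In general, $\rho^0$ is a product of $p$ such correlations, each in $[0,1]$, and claim 2 follows.

For $|t|\le1/40$, only the coordinates $\pm1/2$ are nonzero, and $t\mapsto-t$ exchanges them. Taking $f$ and $f^\perp$ to be the normalized sum and difference of the corresponding basis vectors gives claim 3. ∎

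In particular, for small $t$,
$$\varphi_0(te_1)+\varphi_0(-te_1)=2\cos\omega(t)\,\varphi_0(0).\tag{4.2}$$
Thus splitting a source at the origin into two nearby sources costs extra mass of order $t^2$. We will perturb $\varphi_0$ so that the split pair also reproduces a larger amount of mass at the other sources.

### 4.2 Proof of Theorem 2.5

**The support.** List the points of $\Delta\{0,1,2,\dots\}^p$ in nondecreasing order of norm. Let $\Theta$ consist of the first $k$ of them, indexed as $\theta_0=0,\theta_1,\dots,\theta_{k-1}$. Since $(\lfloor j^{1/p}\rfloor+1)^p>j$, we have $|\theta_j|\le\Delta j^{1/p}$. In this section we put $w_j:=w(2\Delta j^{1/p})$.

For each integer $\nu\ge0$ with $2^\nu\le k-1$, define
$$J_\nu:=\{j:2^{\nu-1}<j\le2^\nu\},\qquad K_\nu:=\#J_\nu\in[2^{\nu-1},2^\nu],$$
$$z_\nu:=K_\nu^{-1/2}\sum_{j\in J_\nu}\varphi_0(\theta_j),\qquad t_\nu:=(K_\nu^{1/2}w_{2^\nu})^{1/(s-m)}.$$
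Each $z_\nu$ is a unit vector, by Lemma 4.1.

**Choosing the scales.** Let $A\ge1$ be a constant, fixed below, and set $C_*=1+2A+4A^2$. Note that
$$K_\nu^{1/2}t_\nu^{s-2}=K_\nu^{1-\kappa/2}w_{2^\nu}^{1-\kappa}\le K_\nu.$$
Bound the last term of $S(k,2\Delta)$ by one, and group the others into the ranges $2^\nu\le n<2^{\nu+1}$. This gives
$$C_*\le S(k,2\Delta)\le1+2\sum_\nu K_\nu^{1/2}t_\nu^{s-2}.$$
We claim that
$$\sum_\nu K_\nu^{1/2}\min(t_\nu,1)^{s-2}\ge A.\tag{4.3}$$
This is immediate if some $\nu$ has $t_\nu>1$ and $K_\nu\ge A^2$. Otherwise, the terms with $t_\nu>1$ contribute at most $\sum_{K_\nu<A^2}K_\nu\le2A^2$ to $\sum_\nu K_\nu^{1/2}t_\nu^{s-2}$. The remaining terms then contribute at least $A$, which proves (4.3).

For each $\nu$ with $t_\nu>0$, let $h_\nu$ be the largest element of $\{4^{-1},4^{-2},\dots\}$ that does not exceed $t_\nu$. Then $h_\nu\ge\min(t_\nu,1)/4$. Among indices with the same value of $h_\nu$, keep only the largest, and call the set of kept indices $\mathcal N$. Since $\sum_{\nu'\le\nu}K_{\nu'}^{1/2}\le5K_\nu^{1/2}$, inequality (4.3) gives
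$$\Gamma:=\sum_{\nu\in\mathcal N}K_\nu^{1/2}h_\nu^{s-2}\ge\frac{4^{2-s}A}5.\tag{4.4}$$

**The feature map.** Fix a smooth function $b:\mathbb R^p\to\mathbb R$, supported in $|x|\le1$, that equals the square of the first coordinate on $|x|\le1/2$. For a small $\lambda\in(0,1]$, define
$$u(\eta):=\lambda\sum_{\nu\in\mathcal N}h_\nu^s\,b(\eta/h_\nu)\,z_\nu,\qquad\varphi:=\sqrt{1-\|u\|^2}\;\varphi_0+u.\tag{4.5}$$
The map $u$ is supported in $Z=[-1/4,1/4]^p$, where it is orthogonal to $\varphi_0$. The estimates below give $\|u\|\le1/2$ for small $\lambda$. So $\varphi$ is smooth and has unit norm.

**Smoothness Condition.** Let $r=\lceil s\rceil-1\ge2$. The scales $h_\nu$, $\nu\in\mathcal N$, are distinct powers of $1/4$. The derivatives of $u$ of order at most $r$ are therefore bounded by $C\lambda\sum_{\nu\in\mathcal N} h_\nu^{s-r}\le C\lambda$.

Because $r+1\ge3$, the derivatives of order $r+1$ of the $\nu$th term vanish outside the shell $h_\nu/2\le|\eta|\le h_\nu$. These shells are disjoint, so
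$$\|\partial^au(\eta)\|\le C\lambda|\eta|^{s-r-1},\qquad|a|_1=r+1,\ \eta\ne0.$$
The integral of $|\eta|^{s-r-1}$ along any segment of length $\delta$ is at most $C\delta^{s-r}$, since $0<s-r\le1$. Hence $\|u\|_{C^s(\mathbb R^p)}\le C\lambda$. For small $\lambda$, the product and chain rules give
$$\|\varphi-\varphi_0\|_{C^s(\mathbb R^p)}\le C\lambda.\tag{4.6}$$
This proves Condition 2.2.

**Near Condition.** By (4.6) and Lemma 4.1,
$$\|\varphi(\theta)-\varphi(\eta)\|\ge\big(\sqrt{2\gamma'}-C\lambda\big)\min(|\theta-\eta|,1),\qquad\rho_\theta(\eta)\ge-C\lambda.$$
Fix $\lambda$, depending only on $p$ and $s$, small enough that Condition 2.1 holds with $\gamma_*=\gamma'/2$. This choice does not depend on $A$.

**Decay Condition.** Write $u=\sum_{j\ge1}u_j\,\varphi_0(\theta_j)$ with scalar functions $u_j$. If $j\in J_\nu$ and $\nu\in\mathcal N$, then $h_\nu\le t_\nu$ gives
$$\|u_j\|_{C^m}\le CK_\nu^{-1/2}h_\nu^{s-m}\le Cw_{2^\nu}\le Cw_j.\tag{4.7}$$
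The other $u_j$ vanish.

Let $|\theta-\eta|\ge1$, so that at most one of the two points lies in $Z$. If neither does, then $\rho_\theta$ vanishes near $\eta$. Otherwise, for $\eta'$ near $\eta$,
$$\rho_\theta(\eta')=\begin{cases}\sum_ju_j(\eta')\,\rho^0(\theta_j,\theta),&\eta\in Z,\\[2pt] \sum_ju_j(\theta)\,\rho^0(\theta_j,\eta'),&\theta\in Z.\end{cases}$$
An index $j$ contributes only if $\theta_j$ is within distance $1/4$ of the point outside $Z$. There is at most one such index, and it satisfies
$$|\theta-\eta|\le|\theta_j|+\tfrac12\le2\Delta j^{1/p}.$$
By (4.7), $|\partial^a\rho_\theta(\eta)|\le Cw_j\le Cw(|\theta-\eta|)$ for $|a|_1\le m$. This proves Condition 2.3, and hence part 1 of the theorem.

**Failure of recovery.** We have $\varphi=\varphi_0$ on $\Theta$. For sufficiently small $t>0$,
$$u(\pm te_1)=t^2z,\qquad z:=\lambda\sum_{\nu\in\mathcal N}h_\nu^{s-2}z_\nu.$$
By (4.2), the measure $\mu_+=\frac12(\delta_{te_1}+\delta_{-te_1})$ has the same data as
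$$\mu_-=\sqrt{1-t^4\|z\|^2}\,\cos\omega(t)\,\delta_0+\lambda t^2\sum_{\nu\in\mathcal N}h_\nu^{s-2}K_\nu^{-1/2}\sum_{j\in J_\nu}\delta_{\theta_j}.$$
Both measures are nonnegative. The first has norm one, while
$$\|\mu_-\|_{\rm TV}=1+\Big(\lambda\Gamma-\frac{\omega'(0)^2}2\Big)t^2+o(t^2)\qquad(t\to0).$$
Choose $A$, depending only on $p$ and $s$, so that $\lambda4^{2-s}A/5>\omega'(0)^2/2$. By (4.4), the measures satisfy (4.1) for small $t$. This proves part 2. ∎

### 4.3 Proof of Proposition 2.13

Let $\theta_1=0$, and let $\theta_2\ge\max(\Delta,8)$ be an integer. By Lemma 4.1 and periodicity, there are orthonormal vectors $f_1,f_1^\perp,f_2,f_2^\perp$ such that, for small $|t|$,
$$\varphi_*(\theta_i+t)=\cos\omega(t)\,f_i+\sin\omega(t)\,f_i^\perp.$$
Moreover, $\varphi_*(\eta)$ is orthogonal to $f_i$ and $f_i^\perp$ when $|\eta-\theta_i|\ge1/4$.

For $\epsilon\in(0,1)$, let $T$ be the linear map that fixes the orthogonal complement of $f_2^\perp$ and satisfies
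$$Tf_2^\perp=\sqrt{1-\epsilon^2}\,f_1^\perp+\epsilon f_1.$$
Set $\varphi=T\varphi_*$. The map $T$ is an isometry on the orthogonal complement of $\{f_i,f_i^\perp\}$, for each of $i=1,2$. On any interval of length two, $\varphi$ is therefore an isometric image of $\varphi_*$. So $\varphi$ is normalized and satisfies Condition 2.2.

We have $\varphi(\theta_i)=f_i$, and
$$\rho_{\theta_2}(\eta)=\rho^0(\theta_2,\eta),\qquad\rho_{\theta_1}(\eta)=\rho^0(\theta_1,\eta)+\epsilon\langle f_2^\perp,\varphi_*(\eta)\rangle.$$
The extra term is supported within distance $1/4$ of $\theta_2$ and has $C^2$ norm at most $C\epsilon$. Since $w(\theta_2+1/4)>0$, Conditions 2.1 and 2.3 hold at both sources for small $\epsilon$.

For small $t>0$, choose a small $t'>0$ with $\sin\omega(t')=\sqrt{1-\epsilon^2}\sin\omega(t)$. Then
$$\varphi(\theta_1-t')+\varphi(\theta_2+t)=\big(\cos\omega(t')+\epsilon\sin\omega(t)\big)\varphi(\theta_1)+\cos\omega(t)\,\varphi(\theta_2).$$
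The coefficients on the right are positive. Their sum is $2+\epsilon\omega'(0)t+O(t^2)$, which exceeds $2$ for small $t$. This is an instance of (4.1). ∎

## 5 Conclusion and Future Work

For SNL problems described by smoothness and correlation decay, the sum (2.1) determines the worst-case separation for TV minimization up to constant factors. Decay of the derivatives of the correlation is not needed. For power-law profiles, each derivative left uncontrolled raises the critical decay exponent by exactly $p/(2(s-2))$.

These statements concern the worst operator in a class, and a particular operator may do better. We have not optimized the constants or their dependence on the dimension. It would also be interesting to find the corresponding threshold for coefficients with random signs, since our counterexample relies on contributions from many sources adding up coherently.

## Appendix

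### A Proof of Proposition 3.1

Let $\mu+\mu'$ be feasible with $\mu'\ne0$, so that $\Phi\mu'=0$. Split $\mu'$ into its restrictions $\mu'_\Theta$ and $\mu'_{\Theta^c}$. Choose $\xi$ so that $\xi_i\mu'(\{\theta_i\})=|\mu'(\{\theta_i\})|$ for all $i$. The corresponding $Q$ satisfies $\int Q\,d\mu'=0$, and hence
$$\|\mu'_\Theta\|_{\rm TV}=-\int Q\,d\mu'_{\Theta^c}.$$
If $\mu'_{\Theta^c}$ were zero, this would force $\mu'=0$. So it is nonzero, and $|Q|<1$ on $\Theta^c$ gives $\|\mu'_\Theta\|_{\rm TV}<\|\mu'_{\Theta^c}\|_{\rm TV}$. Therefore
$$\|\mu+\mu'\|_{\rm TV}\ge\|\mu\|_{\rm TV}-\|\mu'_\Theta\|_{\rm TV}+\|\mu'_{\Theta^c}\|_{\rm TV}>\|\mu\|_{\rm TV}.\qquad∎$$

### B Proof of Lemma 3.6

We may assume that $m<2$ and $0<\|f\|_{C^s}<\infty$. Define $h\in(0,1]$ by $h^{s-m}=\|f\|_{C^m}/\|f\|_{C^s}$. Given $x\in[-1,1]^p$, choose a subcube of side $h$ with $x$ as a vertex. Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil s\rceil-1$. For $|a|_1=m$, Taylor's theorem gives, on the subcube,
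$$|\partial^aP|\le\|f\|_{C^m}+Ch^{s-m}\|f\|_{C^s}\le C\|f\|_{C^m}.$$
All norms on polynomials of bounded degree are equivalent. By rescaling, each further differentiation increases the supremum on the subcube by a factor of at most $C/h$. The derivatives of $f$ at $x$ of orders $m$ through $2$ agree with those of $P$, so they are at most
$$Ch^{m-2}\|f\|_{C^m}=C\|f\|_{C^m}^{1-\kappa}\|f\|_{C^s}^\kappa.$$
Derivatives of lower order satisfy the same bound because $h\le1$. ∎

### C Proof of Corollary 2.14

We use the certificates built from the probes of Section 3.6. Condition 2.10 holds for these probes, so Lemmas 3.2 and 3.3 give $\|q\|\le C\sqrt k$ for every sign pattern.

Put $E(\eta)=\min(\operatorname{dist}(\eta,\Theta)^2,1)$. On $B_i$ we have $g_i\le CE$, by Condition 2.2. Outside $\bigcup_iB_i$ we have $E=1$. Together with (3.2) and Lemma 3.4, this gives
$$1-|Q|\ge\frac\gamma2E,\qquad\Big|Q-\sum_i\xi_i\mathbf 1_{B_i}\Big|\le CE.$$
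First take $\xi_i=\operatorname{sign}c_i$. Then
$$\frac\gamma2\int E\,d|\hat\mu|\le\|\hat\mu\|_{\rm TV}-\int Q\,d\hat\mu\le\int Q\,d(\mu-\hat\mu)\le C\sqrt k\,\delta.$$
Next take $\xi_i$ to be the sign of $\hat\mu(B_i)-c_i$, with either choice when this is zero. Since $E$ vanishes on $\Theta$,
$$\sum_i|\hat\mu(B_i)-c_i|\le\Big|\int Q\,d(\hat\mu-\mu)\Big|+C\int E\,d|\hat\mu|\le C\sqrt k\,\delta.\qquad∎$$
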